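\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}

\newcommand{\domain}{\mathcal{R}^{n}}
\newcommand{\eqdomain}{\tilde{\mathcal{R}}^{n}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Egalitarian-equivalence and strategy-proofness with homogeneous objects: A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the allocation of $m$ identical objects to $n>m$ unit-demand agents who make payments and whose preferences need not be quasi-linear.
The main theorem of Kurashita and Sakai (2025) describes the mechanisms satisfying \textit{egalitarian-equivalence}, \textit{strategy-proofness}, \textit{individual rationality}, and \textit{no subsidy} on a rich domain.
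We characterize these mechanisms by a short argument that changes one agent's preference once.
In place of richness, it requires only that the domain have no highest valuation.
For $m\le n-2$, this proves their theorem as stated.
For $m=n-1$, it proves their ``only if'' part.
We show that their ``if'' part is false in that case, and that one further condition restores the equivalence: an agent whose valuation is strictly the lowest must not receive an object.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider a planner who has $m$ identical objects, such as licenses, and faces $n>m$ agents, each of whom wants at most one.
The planner can charge payments and wishes to treat the agents fairly without knowing their preferences.

Four properties of a mechanism are at issue.
\textit{Egalitarian-equivalence} \citep{pazner1978} asks that all agents regard what they receive as exactly as good as one common reference bundle.
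\textit{Strategy-proofness} makes truthful reporting a dominant strategy.
\textit{Individual rationality} says that participation harms nobody, and \textit{no subsidy} rules out negative payments.

\citet{kurashita2025}, henceforth KS, relate these properties to \textit{$\tau$-augmented minimum uniform price (MUP) mechanisms}.\footnote{Statements and numbering refer to the version dated June 26, 2026.}
Such a mechanism sells objects only when the $n-m$ lowest valuations are tied.
The tied valuation is the price, and a function $\tau$ chooses the buyers.
Their main result, Theorem~1, asserts that on a rich domain the four properties hold exactly for those $\tau$-augmented MUP mechanisms in which $\tau$ satisfies two conditions, \textit{potential winner solidarity} and \textit{uncompromisingness}.

Our proof rests on one observation.
Suppose that an agent wins at price $p$, and give her any valuation above $p$.
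She still wins at $p$, now with a strict gain, so the reference bundle must be an object at price $p$.
Hence no valuation is below $p$, and every agent who now loses has valuation \emph{exactly} $p$.
There are at least $n-m$ such losers, and their preferences were never changed.
So the $n-m$ lowest valuations in the original profile all equal $p$.
This gives the price and the tie together, and the conditions on $\tau$ can be read off from the same step.

The argument yields a characterization on every domain with no highest valuation (Theorem~\ref{thm:main}).
These include all rich domains, and also domains that are not rich, such as the quasi-linear preferences with non-negative integer valuations.

It also reveals a third condition on $\tau$, which we call \textit{bottom exclusion}: an agent whose valuation is strictly the lowest does not win.
For $m\le n-2$ this is automatic, and we obtain the theorem of KS unchanged (Corollary~\ref{cor:KS}).
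For $m=n-1$ it is not automatic, and the ``if'' part of their theorem is false (Example~\ref{ex:bottom}).
For instance, with two agents, their conditions allow the object always to go to agent~1 at the lower of the two reported valuations, and she then gains by underreporting.
We therefore prove their ``only if'' part for all $n>m$, their ``if'' part for $m\le n-2$, and a corrected ``if'' part for $m=n-1$.

Section~\ref{sec:literature} discusses earlier work and what we take from it.
Sections~\ref{sec:model} and~\ref{sec:mechanism} define the model and the mechanisms.
Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} sums up.
The Appendix proves Theorem~\ref{thm:main} directly from the definitions.

\section{Related literature}\label{sec:literature}

\subsection{Fair allocation}

The compatibility of \textit{egalitarian-equivalence} with \textit{strategy-proofness} has been examined in several models with objects and money.
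Under quasi-linearity, \citet{ohseto2004} obtains an impossibility for identical objects and a balanced budget, and \citet{yengin2017} studies egalitarian-equivalent Groves mechanisms for heterogeneous objects.
\citet{shinozaki2022} treats heterogeneous objects without quasi-linearity; as KS note, objects are rarely allocated in his characterization as well.
We use no result from these papers.

\subsection{The proof of Kurashita and Sakai}

The only earlier proof that we know is that of KS, which passes through their Lemmas~1--5, Fact~1, and Propositions~1 and~2.
It changes a winner's preference three times, each time to reach a contradiction.
To rule out a payment below the $(m+1)$-th highest valuation, it moves her valuation into the gap between these two numbers and finds too many winners.
To rule out a higher payment, it moves her valuation above the payment.
To show that the lowest valuations are tied, it raises her valuation again.
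The conditions on $\tau$ then come from separate arguments in the two propositions.

We keep their idea of moving a winner's valuation above her payment.
We also use, and reprove, three elementary facts found in their proof.
Losers pay nothing (their Lemma~1).
The winner keeps her bundle after the change (their Fact~1, which they attribute to \citet{morimoto2015}).
The bundle of an agent who strictly gains is the reference bundle (their Lemmas~2 and~3).

The difference lies in the next step.
After the upward change, KS use only the inequality supplied by \textit{individual rationality}.
We also use the equality supplied by each loser's indifference to the reference bundle.\footnote{KS use a loser's indifference for other purposes, in proving their Proposition~1 and Theorem~2.}
This replaces the three arguments by one, and it makes their Lemma~5 and the ``only if'' parts of both propositions unnecessary.
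In particular, no valuation has to be placed in a prescribed gap, which is why richness can be dropped.

\section{Model}\label{sec:model}

We follow the notation of KS.
The set of agents is $N=\{1,\ldots,n\}$, and the number of objects is $m$, with $n>m\ge1$.
A \textbf{bundle} $(x_i,t_i)\in\{0,1\}\times\mathbb{R}$ lists the number of objects that agent $i$ receives and the amount she pays.
We write $\zero=(0,0)$.

A preference $R_i$ is a complete and transitive relation on bundles, with strict part $P_i$ and indifference part $I_i$.
We make two assumptions.\footnote{KS assume the first. The second follows from their \textit{finiteness} and \textit{weak object desirability}, so their model is covered.}
\begin{description}
    \item[Money monotonicity.] Of two bundles with the same number of objects, the one with the smaller payment is strictly preferred.
    \item[Existence of a valuation.] Some number $v(R_i)\ge0$, the \textbf{valuation}, satisfies $\big(1,v(R_i)\big)\mathbin{I_i}\zero$.
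\end{description}
Thus $(1,p)$ is better than, indifferent to, or worse than $\zero$ according as $v(R_i)$ is greater than, equal to, or less than $p$.

A \textbf{domain} $\mathcal{R}$ is a nonempty set of such preferences, and a \textbf{profile} is an element $R=(R_i,R_{-i})$ of $\domain$.
We list the valuations at $R$ in order as $V^1(R)\ge\cdots\ge V^n(R)$.

A \textbf{mechanism} $f$ gives each agent $i$ a bundle $f_i(R)=\big(x_i(R),t_i(R)\big)$ at each $R\in\domain$, subject to $\sum_{i\in N}x_i(R)\le m$.
Agent $i$ is a \textbf{winner} at $R$ if $x_i(R)=1$, and a \textbf{loser} otherwise.
Each of the following properties is required at every $R\in\domain$.
\begin{description}
    \item[Egalitarian-equivalence.] Some bundle $z_0$, called a \textbf{reference bundle} for $R$, satisfies $f_i(R)\mathbin{I_i}z_0$ for all $i\in N$.
    \item[Strategy-proofness.] $f_i(R)\mathbin{R_i}f_i(R'_i,R_{-i})$ for all $i\in N$ and $R'_i\in\mathcal{R}$.
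    \item[Individual rationality.] $f_i(R)\mathbin{R_i}\zero$ for all $i\in N$.
    \item[No subsidy.] $t_i(R)\ge0$ for all $i\in N$.
\end{description}

\section{The $\tau$-augmented minimum uniform price mechanism}\label{sec:mechanism}

Let $\eqdomain$ be the set of profiles with $V^{m+1}(R)=\cdots=V^n(R)$.
These are the profiles at which $V^{m+1}(R)$ is the lowest valuation.
The set of \textbf{potential winners} at $R$ is $PW(R)=\{i\in N\colon v(R_i)>V^{m+1}(R)\}$.
The next two definitions are due to KS.

\begin{dfn}\label{dfn:MUP}
A \textbf{winner selection function} $\tau$ assigns to each $R\in\domain$ a set $\tau(R)$ of at most $m$ agents, which is empty unless $R\in\eqdomain$.
The \textbf{$\tau$-augmented MUP mechanism} gives $\big(1,V^{m+1}(R)\big)$ to the agents in $\tau(R)$ and $\zero$ to all others.
\end{dfn}

\begin{dfn}\label{dfn:conditions}
A winner selection function $\tau$ satisfies
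\begin{itemize}
    \item \textbf{potential winner solidarity} if $PW(R)\subseteq\tau(R)$ whenever $\tau(R)$ contains a member of $PW(R)$;
    \item \textbf{uncompromisingness} if $i\in\tau(R'_i,R_{-i})$ whenever $i\in\tau(R)$, $R'_i\in\mathcal{R}$, and $v(R'_i)>V^{m+1}(R)$.
\end{itemize}
\end{dfn}

We add a third condition.
Write $q(R_{-i})=\min_{j\ne i}v(R_j)$.

\begin{dfn}\label{dfn:bottom}
A winner selection function $\tau$ satisfies \textbf{bottom exclusion} if $v(R_i)\ge q(R_{-i})$ whenever $i\in\tau(R)$.
\end{dfn}

\begin{rmk}\label{rmk:automatic}
If $m\le n-2$, every winner selection function satisfies \textit{bottom exclusion}.
Indeed, $\tau(R)\ne\emptyset$ then implies $V^{n-1}(R)=V^n(R)$, so no valuation is strictly the lowest.
\end{rmk}

\section{Results}\label{sec:results}

\subsection{The domain}

\begin{dfn}
A domain $\mathcal{R}$ has \textbf{no highest valuation} if for each $R_i\in\mathcal{R}$, some $R'_i\in\mathcal{R}$ satisfies $v(R'_i)>v(R_i)$.
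\end{dfn}

KS call a domain \textbf{rich} if, whenever $0<t<t'$, it contains a preference $R_i$ with $t<v(R_i)<t'$ and $(0,t-t')\mathbin{P_i}(1,t)$.
The valuations in a rich domain are unbounded, so it has no highest valuation.

\subsection{Characterization}

\begin{thm}\label{thm:main}
Let $n>m\ge1$, and let $\mathcal{R}$ have no highest valuation.
Egalitarian-equivalence, strategy-proofness, individual rationality, and no subsidy all hold for a mechanism $f$ on $\domain$ if and only if $f$ is the $\tau$-augmented MUP mechanism for some winner selection function $\tau$ satisfying potential winner solidarity, uncompromisingness, and bottom exclusion.
\end{thm}

The proof of the ``only if'' part applies \textit{no subsidy} to losers alone.
Hence the theorem also holds when that property is imposed only on losers, a variant that KS mention.

Theorem~\ref{thm:main} and Remark~\ref{rmk:automatic} give the following.

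\begin{cor}[Theorem 1 of KS, except its ``if'' part for $m=n-1$]\label{cor:KS}
Let $\mathcal{R}$ be rich.
Every mechanism on $\domain$ with the four properties is a $\tau$-augmented MUP mechanism in which $\tau$ satisfies potential winner solidarity and uncompromisingness.
If $m\le n-2$, the converse also holds.
\end{cor}

\subsection{Indispensability of the conditions}

The first example shows that the converse in Corollary~\ref{cor:KS} fails for $m=n-1$, for every $n\ge2$ and on every rich domain.

\begin{emp}\label{ex:bottom}
(Dropping \textit{bottom exclusion}).
Let $m=n-1$, and let $\mathcal{R}$ contain preferences with valuations $a<b$.
Then $\eqdomain=\domain$, and $PW(R)$ consists of the agents whose valuations exceed the lowest one.
Define a winner selection function by
\[
    \tau(R)=
    \begin{cases}
        PW(R) & \text{if } 1\in PW(R),\\
        \{1\} & \text{otherwise.}
    \end{cases}
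\]
It selects all potential winners or none, so it satisfies \textit{potential winner solidarity}.
It also satisfies \textit{uncompromisingness}.
Agent~1 is always selected.
If $i\ne1$ is selected, then $1,i\in PW(R)$, and any report by $i$ with valuation above $V^{m+1}(R)$ leaves the lowest valuation and the set of potential winners unchanged.

However, the $\tau$-augmented MUP mechanism violates \textit{strategy-proofness}.
When all valuations are $b$, agent~1 receives $(1,b)$.
By reporting a preference with valuation $a$, she receives $(1,a)$.
\end{emp}

The example also refutes the ``if'' part of Proposition~2 of KS for $m=n-1$, according to which \textit{uncompromisingness} makes the mechanism \textit{strategy-proof}.
Their proof treats as trivial the case in which an agent wins under both reports, but her two payments can differ.

The second example shows that, among domains with at least two valuations, the domain condition in Theorem~\ref{thm:main} cannot be weakened.

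\begin{emp}\label{ex:top}
(Dropping the domain condition).
Suppose that $\mathcal{R}$ has a highest valuation $b$ and another valuation $a<b$.
Give agent~1 the bundle $(1,b)$ if $v(R_1)=b$ and $\zero$ otherwise, and always give the others $\zero$.
Every agent is indifferent between her bundle and $\zero$, and no preference in $\mathcal{R}$ ranks $(1,b)$ above $\zero$.
Hence the four properties hold.
When $v(R_1)=b$ and all other valuations are $a$, agent~1 pays $b>a=V^{m+1}(R)$.
So this is not a $\tau$-augmented MUP mechanism.
\end{emp}

\section{Conclusion}\label{sec:conclusion}

On any domain with no highest valuation, one change in a winner's preference is enough to identify the mechanisms satisfying \textit{egalitarian-equivalence}, \textit{strategy-proofness}, \textit{individual rationality}, and \textit{no subsidy} (Theorem~\ref{thm:main}).
It shows that each winner pays the lowest valuation among the \emph{other} agents.
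This agrees with the description of KS when $m\le n-2$ (Corollary~\ref{cor:KS}), and it supplies the condition missing from that description when $m=n-1$ (Example~\ref{ex:bottom}).

\section*{Appendix: Proof of Theorem \ref{thm:main}}

\noindent\textbf{If.}
Let $\tau$ satisfy the three conditions, and let $f$ be the $\tau$-augmented MUP mechanism.
Losers receive $\zero$ and winners pay the lowest valuation in the profile, so \textit{individual rationality} and \textit{no subsidy} hold.

\medskip
\noindent\textsc{Egalitarian-equivalence.}
If no potential winner is selected at $R$, every winner pays her own valuation, so $\zero$ is a reference bundle.
Otherwise $R\in\eqdomain$, and by \textit{potential winner solidarity} every loser has valuation $V^{m+1}(R)$.
Then $\big(1,V^{m+1}(R)\big)$ is a reference bundle.

\medskip
\noindent\textsc{Strategy-proofness.}
Fix $i$ and $R_{-i}$, and put $q=q(R_{-i})$.
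By \textit{bottom exclusion}, the lowest valuation is $q$ whenever $i$ is selected, so every report gives her $\zero$ or $(1,q)$.
Suppose that $f_i(R')\mathbin{P_i}f_i(R)$, where $R'=(R'_i,R_{-i})$.
By \textit{individual rationality}, $f_i(R')=(1,q)$ and $f_i(R)=\zero$.
Thus $v(R_i)>q=V^{m+1}(R')$, and \textit{uncompromisingness} at $R'$ gives $i\in\tau(R)$, a contradiction.

\bigskip
\noindent\textbf{Only if.}
Let $f$ have the four properties, and let $\tau(R)$ be the set of winners at $R$, so that $|\tau(R)|\le m$.
A loser pays at most $0$ by \textit{individual rationality} and at least $0$ by \textit{no subsidy}, so she receives $\zero$.

Take any $R\in\domain$ and $i\in\tau(R)$, and put $p=t_i(R)$.
By \textit{individual rationality}, $p\le v(R_i)$.
Since there is no highest valuation, some $R'_i\in\mathcal{R}$ has $v(R'_i)>p$.
Take any such $R'_i$, and put $R'=(R'_i,R_{-i})$.

By \textit{strategy-proofness}, $f_i(R')\mathbin{R'_i}(1,p)\mathbin{P'_i}\zero$, so $i$ wins at $R'$ and pays at most $p$.
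If she paid less, she would gain at $R$ by reporting $R'_i$.
Hence
\begin{equation}\label{eq:same}
    f_i(R')=(1,p).
\end{equation}

Let $z_0$ be a reference bundle for $R'$.
At $R'$, agent $i$ strictly prefers $z_0$ to $\zero$, while a loser, who exists because $n>m$, is indifferent between them.
All agents rank bundles without an object in the same way, so $z_0$ contains an object.
By \eqref{eq:same} and \textit{money monotonicity}, $z_0=(1,p)$.
Therefore each $j\ne i$ finds $(1,p)$ at least as good as $\zero$, by \textit{individual rationality}, and exactly as good if she loses at $R'$.
Together with $v(R_i)\ge p$, this gives
\begin{equation}\label{eq:key}
    v(R_j)\ge p\ \text{ for all } j\in N,\qquad
    v(R_j)=p\ \text{ for all } j\notin\tau(R').
\end{equation}

All the required conclusions follow from \eqref{eq:same} and \eqref{eq:key}.
\begin{itemize}
    \item At least $n-m$ agents lie outside $\tau(R')$, so \eqref{eq:key} gives $V^{m+1}(R)=\cdots=V^n(R)=p$.
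    As $R$ and $i\in\tau(R)$ were arbitrary, $\tau$ is a winner selection function and $f$ is the $\tau$-augmented MUP mechanism.
    \item Agent $i$ is not among these agents, so $q(R_{-i})=p\le v(R_i)$.
    This is \textit{bottom exclusion}.
    \item Equation \eqref{eq:same} holds for every $R'_i$ with $v(R'_i)>p=V^{m+1}(R)$.
    This gives \textit{uncompromisingness}.
    \item If $i\in PW(R)$, we may take $R'_i=R_i$, and \eqref{eq:key} then says that no loser at $R$ is a potential winner.
    This is \textit{potential winner solidarity}.\qed
\end{itemize}

\end{document}
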